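# Exponential Lower Bounds for Compressed Coordinate Descent Full Configuration Interaction on Large Coulomb Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu give an $O(\tau^2)$ bound for the eigenvalue error of Coordinate Descent Full Configuration Interaction (CDFCI) with compression threshold $\tau$. We show how such bounds must deteriorate with the number $N$ of electrons. Consider any molecule with at most $N$ nuclei of bounded charge, in any finite basis in which the Hartree–Fock energy is nonpositive. We prove that a normalized combination of Slater determinants with energy $\delta$ below the Hartree–Fock minimum has coefficients of $\ell^1$ norm at least $\exp(\kappa\delta^3/N^2)$. The order $\delta^3/N^2$ is optimal in this class.

Suppose also that the correlation energy is proportional to $N$, and that the norm and inverse gap of the Hamiltonian are polynomial in $N$. Then every power-law error bound under the local hypothesis of Li and Wu needs an exponentially large constant or an exponentially small threshold. From a single determinant, a threshold $e^{-o(N)}$ recovers a vanishing fraction of the correlation energy, provided that updates of negligible relative size create no new entries, or that the off-diagonal entries are nonpositive.

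## 1. Introduction

Full Configuration Interaction (FCI) computes the smallest eigenvalue $\lambda$ in
$$Hc=\lambda c,$$
where $H$ is the $N$-electron Hamiltonian in a basis of Slater determinants. Its purpose is to recover the correlation energy $E_c=E_{\rm HF}-\lambda$, which the best single determinant misses. In extended matter, $E_c$ is expected to be proportional to $N$.

CDFCI [16, 18] updates one coefficient at a time, and stores a new determinant only when it receives a contribution above a threshold $\tau$. Li and Wu [10] analyze this rule for initial vectors near the ground state. Assuming that the sorted ground-state coefficients decay exponentially, they give an eigenvalue error bound proportional to $\sqrt k\,Q\,\tau^2$. Here $k$ is the size of the final support and $Q$ is determined by the decay. We ask whether a finer analysis, or better orbitals, could make the constant polynomial in $N$.

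The expected obstruction is the exponential wall of Van Vleck [15] and Kohn [8]. It is elementary for noninteracting fragments in a product basis, where truncated configuration interaction also fails to be extensive [14]. For interacting spins, concentration inequalities show that product states have exponentially small weight far from their mean energy [1, 4]. These inequalities require bounded local interactions and a fixed tensor product structure. A molecule has unbounded kinetic energy, a singular long-range interaction and freely rotatable orbitals. Recent computations show both that thresholded solvers can stall [7] and that orbital optimization can save many orders of magnitude [17].

The closest results for Coulomb systems are the correlation estimates of Bach [2] and of Graf and Solovej [6]. They bound the gain over Hartree–Fock when the one-particle density matrix is close to a projection. This covers expansions of low excitation rank. It does not cover sparse expansions, since two determinants can already put the density matrix at trace distance of order $N$ from every projection. We know of no earlier lower bound, exponential in $N$, for general molecules and arbitrary orbitals.

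Our results are as follows. The first three assume at most $N$ nuclei, bounded nuclear charges and $E_{\rm HF}\le0$.

1. A unit vector $\sum_i a_iD_i$ of energy $E_{\rm HF}-\delta$ satisfies $\sum_i|a_i|\ge\exp(\kappa\delta^3/N^2)$. The determinants $D_i$ need not share orbitals or be orthogonal. The exponent is optimal up to the constant $\kappa$.

2. Suppose that $E_c$ is proportional to $N$, and that $\|H\|$ and the inverse gap are polynomial in $N$. Unless $\tau$ is exponentially small, the neighborhood used in [10] contains a fixed point of the compressed iteration whose error is at least inverse polynomial.

3. From a single determinant, the iteration gains at most $O\big(N^{2/3}\log^{1/3}(2+\|H\|^3/\tau^2)\big)$ over Hartree–Fock. This holds with a fixed safeguard against negligible updates, and without it when the off-diagonal entries are nonpositive.

4. For $K$ noninteracting two-level molecules, $\log(1/\tau)$ of order $K$ is necessary and sufficient for the unmodified iteration to recover a fixed fraction of $E_c$.

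Section 2 fixes the setting. Section 3 states the results, and Section 4 proves them. Section 5 gives the two examples that show sharpness, and Section 6 concludes.

## 2. Preliminaries on the Hamiltonian and Compression

### 2.1. The Coulomb Hamiltonian in a Finite Basis

Let $\mathfrak h$ be the complex span of finitely many, and at least $N$, real orthonormal spin orbitals in $H^1(\mathbb R^3;\mathbb C^2)$. The FCI Hamiltonian $H$ is the Galerkin restriction to $\bigwedge^N\mathfrak h$ of
$$\sum_i\Big(-\tfrac12\Delta_i-\sum_a\frac{Z_a}{|x_i-R_a|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}+U,$$
where $U$ is the nuclear repulsion. We write $E(\Psi)$ for the Rayleigh quotient and $\|H\|$ for the spectral norm.

A *determinant* is a normalized wedge product of any $N$ orthonormal vectors of $\mathfrak h$. A *basis determinant* uses the given orbitals. We let $E_{\rm HF}$ be the minimum of $E$ over all determinants, with no spin or symmetry restriction, and put $E_c=E_{\rm HF}-\lambda$.

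For an operator $X$ on $\mathfrak h$, write $\widehat X=\sum_iX_i$, so that $[\widehat X,\widehat Y]=\widehat{[X,Y]}$. The density matrix $\gamma$ of a unit vector $\Xi$ is defined by $\operatorname{tr}\gamma X=\langle\Xi,\widehat X\Xi\rangle$. It satisfies $0\le\gamma\le1$ and $\operatorname{tr}\gamma=N$. Its spatial density is $\rho_\gamma$, and its kinetic energy is $T(\gamma)$.

Let $X=X_{z,r}$ be the compression to $\mathfrak h$ of the indicator of the ball $B(z,r)$, so that $0\le X\le1$. Put $d\mu=\pi^{-1}r^{-5}\,dr\,dz$. The Fefferman–de la Llave formula [5],
$$|x-y|^{-1}=\int1_{B(z,r)}(x)1_{B(z,r)}(y)\,d\mu,$$
gives
$$H=\widehat{h_1}+U+\frac12\int\big(\widehat X^{\,2}-\widehat{X^2}\big)\,d\mu,\tag{2.1}$$
where $h_1$ is the one-electron operator. The Hartree–Fock functional is
$$\mathcal E(\gamma)=\operatorname{tr}\gamma h_1+U+\frac12\int\big[(\operatorname{tr}\gamma X)^2-\operatorname{tr}\gamma X\gamma X\big]\,d\mu.$$

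We use three classical inequalities, valid for $0\le\gamma\le1$ with trace $N$:
$$\mathcal E(\gamma)\ge E_{\rm HF},\qquad \mathcal E(\gamma)\ge\tfrac12T(\gamma)-C_ZN,\qquad\int\rho_\gamma^{5/3}\le C\,T(\gamma).\tag{2.2}$$
The first is Lieb's variational principle [11]. It holds inside $\mathfrak h$ because $\mathcal E$ is concave when occupation is moved between two eigenvectors of $\gamma$ [2]. The second follows by applying the same principle with half the kinetic energy and using stability of matter [12]. It requires at most $N$ nuclei with charges at most $Z$. The third is the Lieb–Thirring inequality [12].

### 2.2. The Compressed Iteration

In the basis determinants, $H$ is a real symmetric matrix, and CDFCI minimizes
$$f(c)=\|H+cc^\top\|_{\rm F}^2=\|H\|_{\rm F}^2+2c^\top Hc+\|c\|^4.$$
We use the formulation of [10]. The algorithm keeps a set $S$ of stored indices and vectors $c$ and $b\approx Hc$ supported in $S$. One step consists of the following operations.

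1. Select $i\in S$ maximizing $|b_i+\|c\|^2c_i|$. Stop if the maximum is zero.
2. Replace $c_i$ by a global minimizer $\alpha$ of $f$ along this coordinate, taking $\alpha\ge0$ in a tie. Apply the resulting change of $Hc$ to all stored entries of $b$, and recompute $b_i$ exactly.
3. Store each $j\notin S$ with $|\alpha H_{ji}|>\tau$, setting $b_j=\alpha H_{ji}$.

Thus $b_i=(Hc)_i$ for every index that has been selected. An initial vector is compressed by the same test: $S$ consists of its support and the indices $j$ with $|H_{ji}c^{(0)}_i|>\tau$ for some $i$, and $b=Hc^{(0)}$ on $S$. The *single-determinant start* is $c^{(0)}=\sqrt{-H_{00}}\,e_0$, where $H_{00}<0$. We count it as a first step from $c=0$.

Suppose that $\lambda<0$ is simple, with unit eigenvector $\psi$, and put $m_0=\min\{2|\lambda|,\operatorname{gap}(H)\}$. Let $B^\pm$ be the balls of radius $m_0/(30\sqrt{|\lambda|})$ about the minimizers $\pm\sqrt{|\lambda|}\,\psi$. The function $f$ is $3m_0$-strongly convex on these balls [9, 10]. The local hypothesis of [10] is
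$$c^{(0)}\in\mathcal D^\pm=\{x\in B^\pm:\ f(x)\le\min\nolimits_{\partial B^\pm}f\}.$$

## 3. Main Theoretical Results

We first bound what any expansion in determinants can achieve, and then apply the bound to compression.

**Assumption 3.1.** There are at most $N$ nuclei, their charges lie in $(0,Z]$, and $E_{\rm HF}\le0$.

The geometry and the basis are otherwise arbitrary. In Sections 3 and 4, the constants $C$, $C_0$ and $\kappa$ are positive and depend at most on $Z$.

### 3.1. Expansions in Determinants

The proof conjugates $H$ by an exponential weight, as in the method of Combes and Thomas [3]. A fixed weight would produce errors that depend on the basis and on the range of the interaction. We avoid them by optimizing the weight, in analogy with the maximum-overlap (Brueckner) determinant [13].

**Definition 3.2.** For an orthogonal projection $P$ on $\mathfrak h$, of any rank, put $\bar P=1-P$ and
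$$\mathcal N_P=\tfrac12\big(\widehat{\bar P}+\operatorname{rank}P-\widehat P\big)\ge0.$$
Given $\Phi\ne0$ and $s\in[1,2]$, choose $P$ to maximize $\|e^{-s\mathcal N_P}\Phi\|$. A maximizer exists by compactness. Define
$$\Xi=\frac{e^{-s\mathcal N_P}\Phi}{\|e^{-s\mathcal N_P}\Phi\|},\qquad\langle O\rangle_s=\operatorname{Re}\langle\Xi,e^{-s\mathcal N_P}Oe^{s\mathcal N_P}\Xi\rangle.$$
Let $\gamma$ be the density matrix of $\Xi$, and let $\omega=|P-\gamma|$.

The next three lemmas use this notation. The first records the optimality conditions.

**Lemma 3.3.** The following hold for every Hermitian $X$ on $\mathfrak h$.

(i) $\gamma$ commutes with $P$, and $\langle\widehat X\rangle_s=\operatorname{tr}\gamma X$.

(ii) $\|\widehat{PX\bar P}\,\Xi\|\le e^{-s}\|\widehat{\bar PXP}\,\Xi\|$.

(iii) $P\le2\gamma$, $\omega\le\gamma$, and $\langle\Xi,\mathcal N_P\Xi\rangle=\frac12\operatorname{tr}\omega$.

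By (i), the kinetic energy and the nuclear attraction cause no conjugation error. Part (ii) controls charge fluctuations in large balls. Together they extend the correlation estimate of [2, 6] to the conjugated interaction, which is neither Hermitian nor positive.

**Lemma 3.4.** Let $0\le X\le1$, $p=\operatorname{tr}\gamma X$ and $q=\min\{1,\operatorname{tr}\omega X\}$. Then
$$\big\langle\widehat X^{\,2}-\widehat{X^2}\big\rangle_s\ge p^2-\operatorname{tr}\gamma X\gamma X-Cp\sqrt q.$$

**Lemma 3.5.** Under Assumption 3.1,
$$\langle H\rangle_s\ge E_{\rm HF}-CN^{2/3}(\operatorname{tr}\omega)^{1/3}.$$

Letting $s$ grow with imaginary time gives the main estimate.

**Theorem 3.6.** Under Assumption 3.1, every determinant $D$ satisfies
$$\|e^{-\beta(H-E_{\rm HF})}D\|\le\exp(C_0N\beta^{3/2}),\qquad\beta\ge0.\tag{3.1}$$
With $\kappa=4/(27C_0^2)$, this has two consequences.

(a) If $\Psi=\sum_ia_iD_i$ is a unit vector, the $D_i$ are determinants and $\delta=E_{\rm HF}-E(\Psi)\ge0$, then
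$$\sum_i|a_i|\ge\exp(\kappa\delta^3/N^2).$$
If the $D_i$ are orthonormal, there are at least $\exp(2\kappa\delta^3/N^2)$ of them.

(b) Every unit ground state $\psi$ and every determinant $D$ satisfy
$$|\langle D,\psi\rangle|\le e^{-\xi},\qquad\xi:=\kappa E_c^3/N^2.$$

### 3.2. Consequences for Compression

The constant $Q$ in [10, Lemma 3.10] satisfies $\|\psi\|_1\le Q\|\psi\|_\infty$. Since $1\le\|\psi\|_1\|\psi\|_\infty$, part (b) gives $Q\ge e^{2\xi}$ for every choice of orbitals. The next theorem shows that no other analysis can avoid an exponential factor.

**Theorem 3.7.** Let Assumption 3.1 hold, and let $\lambda<0$ be simple. Put $G=\min\{\operatorname{gap}(H),|\lambda|\}$ and $\eta=10^{-6}(G/\|H\|)^3$. If
$$1+36\|H\|^6\tau^{-4}\le\eta\,e^{2\xi},\tag{3.2}$$
then $\mathcal D^+$ contains a fixed point $c$ of the compressed iteration with
$$E(c)-\lambda\ge\eta G.$$

Consider a family in which $E_c\ge\epsilon_0N$ for some $\epsilon_0>0$, and $\|H\|$ and $1/G$ are polynomial in $N$. For large $N$, condition (3.2) holds whenever $\tau\ge\exp(-\kappa\epsilon_0^3N/3)$. Suppose that an error bound $C_*\tau^\nu$, with fixed $\nu>0$, holds for all starts in $\mathcal D^+$ and all $\tau\le\tau_*$. Then either $\tau_*$ is exponentially small or $C_*$ is exponentially large.

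From the single-determinant start, the error can be almost all of $E_c$. Step 3 can store an index only if $|\alpha|$ exceeds the previous value of $|c_i|$. We call the iteration *$\varepsilon$-safeguarded*, with $0<\varepsilon\le1$, if step 3 is carried out only when that previous value is at most $(1-\varepsilon)|\alpha|$. The motivating choice for $\varepsilon$ is the unit roundoff. Stored coefficients are still updated without restriction.

**Theorem 3.8.** Use the single-determinant start, and suppose that either

(a) the iteration is $\varepsilon$-safeguarded, or

(b) it is unmodified and $H_{ij}\le0$ for $i\ne j$; in this case put $\varepsilon=1$.

For any real symmetric $H$, the number of stored indices never exceeds
$$k_\tau=1+8\|H\|^6\varepsilon^{-2}\tau^{-4}.$$
If $H$ is a Coulomb Hamiltonian satisfying Assumption 3.1, every iterate therefore obeys
$$E(c^{(l)})-\lambda\ge E_c-N^{2/3}\Big(\frac{\log k_\tau}{2\kappa}\Big)^{1/3}.$$

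In particular, if $E_c\ge\epsilon_0N$ and $\log k_\tau=o(N)$, the error stays above $(1-o(1))E_c$ however long the iteration runs.

## 4. Technical Proofs

In the first two proofs, split a Hermitian $X$ according to $P$:
$$X_0=PXP+\bar PX\bar P,\qquad A_0=\widehat{X_0},\qquad A_+=\widehat{\bar PXP},\qquad A_-=A_+^*.$$
Put $a_\pm=A_\pm\Xi$. On $N$-particle vectors, $\mathcal N_P$ differs from $\widehat{\bar P}$ by a constant. Hence $A_0$ commutes with $\mathcal N_P$, and
$$e^{-s\mathcal N_P}A_\pm e^{s\mathcal N_P}=e^{\mp s}A_\pm.\tag{4.1}$$

### 4.1. Proof of Lemma 3.3

For $|z|=1$, the unitary $\exp(t(zA_+-\bar zA_-))$ is an orbital rotation. It conjugates $\mathcal N_P$ into $\mathcal N_{P'}$ for another projection $P'$. By maximality and (4.1), the function
$$t\mapsto\|e^{tY}\Xi\|^2,\qquad Y=ze^{-s}A_+-\bar ze^sA_-,$$
has a maximum at $t=0$.

Its first derivative there is $-4\sinh(s)\operatorname{Re}(z\langle\Xi,A_+\Xi\rangle)$. This vanishes for all $z$ and $X$, so $P\gamma\bar P=0$. Part (i) now follows from (4.1).

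The second derivative gives $\|Y\Xi\|^2+\operatorname{Re}\langle\Xi,Y^2\Xi\rangle\le0$. Averaging over $z=1$ and $z=i$ removes the terms containing $z^2$ or $\bar z^2$, and leaves
$$(e^{-2s}-1)\|a_+\|^2+(e^{2s}-1)\|a_-\|^2\le0.$$
This is (ii).

For (iii), take a unit vector $\phi\in\operatorname{ran}P$, with occupation number operator $n_\phi$. Removing $\phi$ from $P$ adds $n_\phi-\frac12$ to $\mathcal N_P$, and these two operators commute. Maximality and Jensen's inequality give
$$1\ge\langle\Xi,e^{-2s(n_\phi-1/2)}\Xi\rangle\ge e^{-2s(\langle\phi,\gamma\phi\rangle-1/2)}.$$
Thus $\gamma\ge\frac12$ on $\operatorname{ran}P$. Since $\omega=P(1-\gamma)+\bar P\gamma$, all three assertions follow. ∎

### 4.2. Proof of Lemma 3.4

For $0\le B,B'\le1$, put $\mathsf t(B,B')=\operatorname{tr}BXB'X$. This expression is symmetric and increasing in each argument, and
$$\mathsf t(B,B')\le\operatorname{tr}(BX)\min\{1,\operatorname{tr}B'X\}.$$
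By Lemma 3.3(iii),
$$\mathsf t(\gamma,\omega)\le pq,\qquad\mathsf t(\bar P\gamma,P)\le2pq.\tag{4.2}$$

**Bounds on $a_\pm$.** The expectation of $[A_-,A_+]$ is
$$\|a_+\|^2-\|a_-\|^2=\mathsf t(P\gamma,\bar P)-\mathsf t(\bar P\gamma,P)\le p.\tag{4.3}$$
With Lemma 3.3(ii) and $s\ge1$, this gives $\|a_-\|^2\le\|a_+\|^2\le2p$.

Next diagonalize $X=\sum_kx_k|\phi_k\rangle\langle\phi_k|$. In terms of creation and annihilation operators, $A_-=\sum_kx_k\,\mathsf a^*(P\phi_k)\mathsf a(\bar P\phi_k)$. Since $\|\mathsf a^*(\phi)\|=\|\phi\|$, the Cauchy–Schwarz inequality yields
$$\|a_-\|^2\le\operatorname{tr}(PX)\operatorname{tr}(\bar P\gamma X)\le2p\operatorname{tr}\omega X.$$
Therefore
$$\|a_+\|^2\le2p,\qquad\|a_-\|^2\le2pq.\tag{4.4}$$

**The conjugated variance.** Let $a_0=(A_0-p)\Xi$. The vectors $a_0$ and $a_\pm$ are orthogonal to $\Xi$. By (4.1), the quantity $R=\langle\widehat X^{\,2}\rangle_s-p^2$ equals
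$$\|a_0\|^2+\|a_+\|^2+\|a_-\|^2+2\cosh(s)\operatorname{Re}\langle a_0,a_++a_-\rangle+2\cosh(2s)\operatorname{Re}\langle a_+,a_-\rangle.$$
The commutator $[A_0,A_+]$ is a one-body operator that is off-diagonal with respect to $P$. Its expectation vanishes by Lemma 3.3(i), so $\langle a_0,a_+\rangle=\langle a_-,a_0\rangle$. Using (4.4) and $s\le2$, we get
$$R\ge\|a_0\|^2-C\sqrt{pq}\,\|a_0\|+\|a_+\|^2-Cp\sqrt q.\tag{4.5}$$

Put $y=\mathsf t(\bar P\gamma,\bar P)$, so that $y\le\min\{p,\operatorname{tr}\omega X\}$. Since $X_0\ge0$, we have $A_0^2\ge\widehat{X_0^2}$, and hence
$$\|a_0\|^2\ge x_0^2:=\max\{y-p^2,0\}.$$
Here $0\le x_0\le\sqrt p$. Also $y-x_0^2=\min\{y,p^2\}\le\min\{p,p\sqrt y\}\le p\sqrt q$.

For $x\ge x_0$ and $v\ge0$, one has $x^2-vx\ge x_0^2-vx_0-v^2/4$. Applying this in (4.5) gives
$$R\ge y+\|a_+\|^2-Cp\sqrt q.\tag{4.6}$$

**Comparison with Hartree–Fock.** Since $1-\gamma\le\bar P+\omega$, equations (4.2) and (4.3) give
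$$\mathsf t(\gamma,1-\gamma)\le\mathsf t(P\gamma,\bar P)+y+pq\le\|a_+\|^2+y+3pq.$$
Together with (4.6), this yields
$$R\ge\operatorname{tr}\gamma X^2-\operatorname{tr}\gamma X\gamma X-Cp\sqrt q.$$
Subtracting $\langle\widehat{X^2}\rangle_s=\operatorname{tr}\gamma X^2$ proves the lemma. ∎

### 4.3. Proof of Lemma 3.5

By (2.1) and Lemmas 3.3(i) and 3.4,
$$\langle H\rangle_s\ge\mathcal E(\gamma)-CI,\qquad I=\int p\sqrt q\,d\mu.$$
As in [2, 6], we estimate $I$ with the maximal function $\rho^*(z)=\sup_rr^{-3}\int_{B(z,r)}\rho$. We have $p\le r^3\rho_\gamma^*$ and $q\le\min\{1,r^3\rho_\omega^*\}$. Integration in $r$ gives
$$I\le\frac3\pi\int\rho_\gamma^*\,(\rho_\omega^*)^{1/3}\,dz.$$

Put $J=\int\rho_\gamma^{5/3}$. The weak Hardy–Littlewood inequalities give
$$|\{\rho_\gamma^*>u\}|\le m(u):=C\min\{N/u,\ J/u^{5/3}\},\qquad|\{\rho_\omega^*>v^3\}|\le Cv^{-3}\operatorname{tr}\omega.$$
By the layer-cake formula,
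$$I\le C\int_0^\infty\!\!\int_0^\infty\min\{m(u),v^{-3}\operatorname{tr}\omega\}\,dv\,du\le C(\operatorname{tr}\omega)^{1/3}\int_0^\infty m(u)^{2/3}\,du.$$
Splitting at $u=(J/N)^{3/2}$ bounds the last integral by $CN^{1/6}J^{1/2}$.

Set $\theta=(\operatorname{tr}\omega/N)^{1/3}$, which is at most $1$ by Lemma 3.3(iii). The third inequality in (2.2) gives $I\le C\theta\sqrt{NT(\gamma)}$. Combine the first two inequalities in (2.2) with weights $1-\theta$ and $\theta$, and use $E_{\rm HF}\le0$:
$$\langle H\rangle_s\ge E_{\rm HF}+\theta\Big(\tfrac12T(\gamma)-C_ZN-C\sqrt{NT(\gamma)}\Big)\ge E_{\rm HF}-C\theta N.\qquad∎$$

### 4.4. Proof of Theorem 3.6

Fix a unit vector $\Phi$. For $0\le t\le1$, define
$$F(t,P)=\log\big\|e^{-(1+t)\mathcal N_P}e^{-t\beta(H-E_{\rm HF})}\Phi\big\|,\qquad u(t)=\max_PF(t,P).$$
The derivative $\partial_tF$ is continuous on a compact set, so $u$ is Lipschitz. At an interior point where $u$ is differentiable, $u'=\partial_tF(t,P)$ for any maximizer $P$, because $u-F(\cdot,P)$ has a minimum there.

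Apply Definition 3.2 with $s=1+t$ to the vector $e^{-t\beta(H-E_{\rm HF})}\Phi$, and put $w=\operatorname{tr}\omega/N$. Lemmas 3.3 and 3.5 give
$$u'(t)=-\langle\Xi,\mathcal N_P\Xi\rangle-\beta\big(\langle H\rangle_s-E_{\rm HF}\big)\le N\big(C\beta w^{1/3}-\tfrac12w\big)\le C_0N\beta^{3/2}.$$
Since $\mathcal N_P\ge0$, we have $u(0)\le0$.

If $P$ projects onto the occupied orbitals of $D$, then $\mathcal N_PD=0$. It follows that
$$|\langle D,e^{-\beta(H-E_{\rm HF})}\Phi\rangle|\le e^{u(1)}\le\exp(C_0N\beta^{3/2}).$$
Taking the supremum over $\Phi$ proves (3.1).

For (a), Jensen's inequality and the triangle inequality give
$$e^{\beta\delta}\le\|e^{-\beta(H-E_{\rm HF})}\Psi\|\le e^{C_0N\beta^{3/2}}\sum_i|a_i|.$$
Choose $\beta=(2\delta/(3C_0N))^2$. For $k$ orthonormal determinants, use $\sum_i|a_i|\le\sqrt k$.

For (b), we have $e^{\beta E_c}|\langle D,\psi\rangle|\le e^{C_0N\beta^{3/2}}$, and we make the same choice of $\beta$ with $\delta=E_c$. ∎

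### 4.5. Proof of Theorem 3.7

Write $L=\|H\|$. Let $\lambda_V$ and $\psi_V$ be the smallest eigenvalue of $H_{VV}$ and a corresponding unit eigenvector, extended by zero. We remove a small amount of ground-state weight and then restore what the threshold requires.

**Removing weight.** By Theorem 3.6(b) and (3.2), every $\psi_i^2$ is at most $e^{-2\xi}\le\eta$. So there is a set $V_0$ whose complement carries weight $\sum_{i\notin V_0}\psi_i^2\in[2\eta,3\eta]$. Testing with the restriction of $\psi$ to $V_0$, and using $(H-\lambda)\psi=0$, gives
$$\lambda_{V_0}-\lambda\le\frac{2L\cdot3\eta}{1-3\eta}\le7L\eta=:\epsilon\le G/2.$$
By interlacing, $H_{VV}$ has gap at least $G/2$ whenever $V\supseteq V_0$.

**Closing the set.** Put $\vartheta=\tau/\sqrt L$. Call $V$ *closed* if $|H_{ji}\psi_V(i)|\le\vartheta$ for all $i$ and all $j\notin V$. Starting from $V_0$, replace a set $V$ that is not closed by
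$$V'=V\cup\{j:\ |H_{ji}\psi_V(i)|>\vartheta/2\text{ for some }i\}.$$
Since $\sum_{i,j}H_{ji}^2\psi_V(i)^2\le L^2$, one round adds at most $4L^2/\vartheta^2$ indices.

If $V'$ is again not closed, some coefficient has changed in magnitude by at least $\vartheta/(2L)$. The gap of $H_{V'V'}$ then gives
$$\lambda_V-\lambda_{V'}\ge\frac G4\min_\pm\|\psi_V\pm\psi_{V'}\|^2\ge\frac{G\vartheta^2}{16L^2}.$$
The total decrease is at most $G/2$, and a round can occur only if $\vartheta<L$. We therefore reach a closed set $V$ after at most $9L^2/\vartheta^2$ rounds, having added at most $36L^6/\tau^4$ indices.

**The error.** By (3.2), the added indices carry ground-state weight at most $\eta$. Thus weight at least $\eta$ remains outside $V$, and
$$\lambda_V-\lambda\ge G\big(1-\langle\psi,\psi_V\rangle^2\big)\ge\eta G.$$

Put $c=\sqrt{-\lambda_V}\,\psi_V$, with $\langle\psi,\psi_V\rangle\ge0$. Since $V$ is closed and $\|c\|^2\le L$, no index outside $V$ is stored. The gradient vanishes on $V$, so $c$ is a fixed point.

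It remains to check that $c\in\mathcal D^+$. From $\epsilon\le7\cdot10^{-6}G^3/\lambda^2$ we obtain
$$\big\|c-\sqrt{|\lambda|}\,\psi\big\|\le\sqrt{\frac{2|\lambda|\epsilon}G}+\frac\epsilon{\sqrt{|\lambda|}}<\frac G{30\sqrt{|\lambda|}},\qquad f(c)-\min f\le2|\lambda|\epsilon<\frac{G^3}{600|\lambda|}.$$
Strong convexity gives $f-\min f\ge G^3/(600|\lambda|)$ on $\partial B^+$. Hence $c\in\mathcal D^+$. ∎

### 4.6. Proof of Theorem 3.8

Again write $L=\|H\|$. Starting from $c=0$, the total decrease of $f$ is at most $L^2$. On the sublevel set $\{f\le f(0)\}$ we have $\|c\|^2\le2L$.

We need two bounds on the decrease in one step. Let $\phi(t)$ be the objective when the selected coordinate has value $t$, and let $c^+$ be the new iterate. Since $\phi'(\alpha)=0$,
$$\phi(t)-\phi(\alpha)=(t^2-\alpha^2)^2+2\big(H_{ii}+\|c^+\|^2\big)(t-\alpha)^2.$$
Global minimality forces $H_{ii}+\|c^+\|^2\ge0$: take $t=-\alpha$ if $\alpha\ne0$, and let $t\to0$ otherwise. Hence
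$$f(c)-f(c^+)\ge(\alpha^2-c_i^2)^2.\tag{4.7}$$
Next put $r=Hc+\|c\|^2c=\frac14\nabla f(c)$. On the sublevel set, $\partial_i^2f=4(H_{ii}+\|c\|^2+2c_i^2)\le28L$. Moving downhill along the coordinate therefore gives
$$f(c)-f(c^+)\ge\frac{2r_i^2}{7L}.\tag{4.8}$$

Since $\sum_jH_{ji}^2\le L^2$, a step stores at most $\alpha^2L^2/\tau^2$ indices, and also at most $\alpha^4L^4/\tau^4$.

**Case (a).** By (4.7), a step that stores an index lowers $f$ by at least $\varepsilon^2\alpha^4$. The total number of added indices is therefore at most $L^6\varepsilon^{-2}\tau^{-4}$.

**Case (b).** All iterates are nonnegative, because $\phi(t)\le\phi(-t)$ for $t\ge0$. Call a step *fresh* if its index has not been selected before, and *repeated* otherwise. A fresh step has $c_i=0$. By (4.7), fresh steps add at most $L^6/\tau^4$ indices in total.

Consider a repeated step that stores an index. It has an earlier storing step, since otherwise the iteration would have stopped. The latest such step created an entry $b_j<-\tau$ with $c_j=0$. Until $j$ is selected, $(Hc)_j\le b_j$, because the discarded terms were nonpositive.

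Fresh steps at other indices only increase $c$, so they preserve $b_j<-\tau$. Look at the first subsequent step that selects $j$ or is repeated. If it selects $j$, then $|r_j|>\tau$. If it is repeated, its stored gradient is exact, and the greedy rule gives $|r_i|\ge|b_j|>\tau$.

Each repeated storing step is thus charged to a distinct step with $|r_i|>\tau$. By (4.8), there are at most $7L^3/(2\tau^2)$ of these. Each storing step adds at most $2L^3/\tau^2$ indices, so repeated steps add at most $7L^6/\tau^4$.

In both cases $|S|\le k_\tau$. Theorem 3.6(a) gives the energy bound. ∎

## 5. Examples

We report no computations. The two families below show that the preceding bounds have the correct order.

### 5.1. Sharpness of the Exponent

**Proposition 5.1.** There is $c_0>0$ with the following property. For all $m\ge1$ and even $n\ge2$, some system of $N=mn$ hydrogen atoms, in a basis satisfying Assumption 3.1, has a unit vector $\Psi=\sum_ia_iD_i$ with
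$$E_{\rm HF}-E(\Psi)\ge c_0N^{2/3}m^{1/3},\qquad\sum_i|a_i|\le5^m.$$
The same vector is a combination of at most $n^{2m}$ basis determinants.

Thus the exponent in Theorem 3.6(a) is optimal up to a constant. For the number of basis determinants, it is optimal up to a factor of order $\log n$. The case $n=2$ gives systems with $E_c$ proportional to $N$.

*Proof.* Write $(\rho|\rho')=\iint\rho(x)\rho'(y)|x-y|^{-1}\,dx\,dy$.

**The basis.** Choose a real, radial, normalized $\varphi\in C_c^\infty(B(0,R))$ with
$$e_0:=\big\langle\varphi,(-\tfrac12\Delta-|x|^{-1})\varphi\big\rangle+\tfrac14(\varphi^2|\varphi^2)<0.$$
This is possible because the hydrogen ground state gives $-\frac12+\frac5{32}$. Let $\chi$ be the normalization of $\varphi(x)(2+\cos(\Lambda|x|^2))$. Then $|\chi|\le3|\varphi|$ and $\varphi\chi\ge\varphi^2/3$, while $\|\nabla\chi\|\to\infty$ as $\Lambda\to\infty$.

A cluster has $n/2$ protons $R_a$ on a lattice of spacing $3R$, inside a cube of side $O(n^{1/3})$, together with a translated copy $R_a'$. Take $m$ clusters, with all $2m$ cubes far apart. For each pair $a$ and spin $\sigma$, put $k=(a,\sigma)$ and
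$$u_k=\frac{\varphi(\cdot-R_a)+\varphi(\cdot-R_a')}{\sqrt2}\otimes\sigma,\qquad v_k=\frac{\chi(\cdot-R_a)-\chi(\cdot-R_a')}{\sqrt2}\otimes\sigma.$$
These $2N$ orthonormal functions form the basis.

**The Hartree–Fock minimum.** Let $D_0=\bigwedge_ku_k$, with projection $P_0$. In this state every atom has a neutral, spherical charge density, so by Newton's theorem it creates no potential outside its ball. Direct evaluation gives $E(D_0)\le Ne_0<0$.

The Fock matrix $F=\mathcal E'(P_0)$ is diagonal. Indeed, different $k$ have disjoint supports or different spins, and $u_k,v_k$ have opposite parity under the reflection exchanging $R_a$ and $R_a'$. Its $v$-entries exceed its $u$-entries by at least $\Gamma=\frac12\|\nabla\chi\|^2-C$, where $C$ does not depend on $\Lambda$, $m$ or $n$.

Every $\phi\in\mathfrak h$ satisfies $\|\phi\|_\infty\le C\|\phi\|$, and hence $\int|\phi(x)|^2|x-y|^{-1}dx\le C\|\phi\|^2$. Expand $\mathcal E$ about $P_0$ and drop the nonnegative direct term. For any projection $P$ of rank $N$, this gives
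$$\mathcal E(P)-\mathcal E(P_0)\ge\operatorname{tr}F(P-P_0)-\frac12\iint\frac{|(P-P_0)(x,y)|^2}{|x-y|}\,dx\,dy\ge\frac{\Gamma-C}2\|P-P_0\|_{\rm F}^2.$$
Fix $\Lambda$ large. Then $E_{\rm HF}=E(D_0)$.

**The trial state.** Work in the subspace with one electron in each pair $\{u_k,v_k\}$. As the cubes separate, $H$ converges there to a sum of $m$ identical cluster operators $H'$. In one cluster, let $D$ be the reference determinant, with energy $E'$. Let $D_{kl}$ be obtained by replacing $u_k,u_l$ with $v_k,v_l$, and put
$$\Phi=\binom n2^{-1/2}\sum_{k<l}D_{kl}.$$

The coupling $J_{kl}=\langle D,H'D_{kl}\rangle$ is the limit of $(u_kv_k|u_lv_l)$. For different proton pairs $a,a'$, it equals $\langle\varphi,\chi\rangle^2/(2|R_a-R_{a'}|)$. For the same pair, it is a positive constant. Hence $\langle D,H'\Phi\rangle\ge c_1n^{2/3}$ for some $c_1>0$.

On the span of the $D_{kl}$, the diagonal entries of $H'-E'$ are bounded, again by Newton's theorem. The only off-diagonal entries are $\langle D_{kl},H'D_{kj}\rangle=J_{lj}$, and their row sums are $O(n^{2/3})$. Thus $\langle\Phi,(H'-E')\Phi\rangle\le Cn^{2/3}$. For a small fixed $t\in(0,1)$, the normalization of $D-t\Phi$ has energy at most $E'-2c_0n^{2/3}$.

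Finally, $\sum_{k<l}D_{kl}$ is the average of $z^{-2}\bigwedge_k(u_k+zv_k)$ over $n+1$ equally spaced points on the circle $|z|=n^{-1/2}$. Each wedge product has norm at most $\sqrt e$. So $\Phi$ has an expansion of $\ell^1$ norm at most $2\sqrt e<4$, and the cluster state has one of $\ell^1$ norm at most $5$. The cluster state also involves at most $n^2$ basis determinants.

Take the wedge product of the $m$ cluster states. When the cubes are sufficiently far apart, it gains at least $c_0mn^{2/3}=c_0N^{2/3}m^{1/3}$. ∎

### 5.2. The Order of the Required Threshold

Consider $K$ noninteracting two-level molecules,
$$H=\sum_{a=1}^Kh_a\quad\text{on }(\mathbb R^2)^{\otimes K},\qquad h=\begin{pmatrix}e&-g\\-g&e+d\end{pmatrix},\qquad e<0,\quad g>0,\quad d\ge0.$$
This is the textbook model of separated minimal-basis hydrogen molecules [14]. Its gap does not depend on $K$, and each row has at most $K+1$ nonzero entries. Put $\epsilon_c=e-\lambda_{\min}(h)>0$.

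**Proposition 5.2.** Run the unmodified iteration from the reference determinant, of energy $Ke$. Then every iterate satisfies
$$E(c^{(l)})-\lambda\ge K\epsilon_c-g\sqrt{2K\log\big(1+8K^6\|h\|^6\tau^{-4}\big)}.$$
Conversely, $\limsup_lE(c^{(l)})-\lambda\le C_h^K\,\tau$, where $C_h$ depends only on $h$.

*Proof.* By the Trotter formula, the entries of $e^{-2\beta h}$ decrease with $d$. Hence every basis determinant $D$ satisfies
$$\|e^{-\beta(H-Ke)}D\|\le\cosh(2\beta g)^{K/2}\le e^{K\beta^2g^2}.$$
The argument for Theorem 3.6(a) then gives $Ke-E(c)\le g\sqrt{2K\log k}$ for vectors with $k$ nonzero entries. The support bound in Theorem 3.8(b) proves the first assertion.

For the second, we may assume that the iteration does not stop; otherwise the same argument applies to the last iterate. After finitely many steps all steps are repeated. By (4.8) and the greedy rule, $b+\|c\|^2c\to0$.

Since $b$ is exact on the support of $c$, we get $\|c\|^2(E(c)+\|c\|^2)\to0$. Monotonicity of $f$ gives $\|c\|^2\ge Ke^2/(2\|h\|)$, so $E(c)+\|c\|^2\to0$. Each entry of $Hc-b$ is a sum of at most $K$ discarded terms, each of size at most $\tau$. Therefore
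$$\limsup_l\|(H-E(c))c\|_\infty\le K\tau.$$

The ground state is $\psi=\phi^{\otimes K}$, where $\phi$ has positive entries, and the iterates are nonnegative. Pairing with $\psi$ yields
$$\big(E(c)-\lambda\big)\,(\min_i\phi_i)^K\,\|c\|\le\|\psi\|_1\,\|(H-E(c))c\|_\infty.$$
Since $\|\psi\|_1\le2^{K/2}$, the second assertion follows. ∎

## 6. Conclusion

Under Assumption 3.1, an energy gain over Hartree–Fock that is proportional to $N$ requires exponentially many basis determinants, whatever orthonormal orbitals are used. When the correlation energy is proportional to $N$ and the norm and inverse gap are polynomial, the error bound of [10] therefore cannot be made polynomial in $N$ on a subexponential range of thresholds. Lowering the power of $\tau$ does not change this.

The results have three limitations. The constant $\kappa$ has not been evaluated, so the bounds concern large systems. The basis in Proposition 5.1 is deliberately delocalized, and a stronger bound may hold for spaces spanned by localized orbitals. Finally, Theorem 3.8 does not cover the single-determinant start in exact arithmetic when there is no safeguard and the off-diagonal signs are arbitrary.

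## References

1. A. Anshu, Concentration bounds for quantum states with finite correlation length on quantum spin lattice systems, *New J. Phys.* 18 (2016), 083011.
2. V. Bach, Error bound for the Hartree–Fock energy of atoms and molecules, *Comm. Math. Phys.* 147 (1992), 527–548.
3. J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973), 251–270.
4. G. De Palma and C. Rouzé, Quantum concentration inequalities, *Ann. Henri Poincaré* 23 (2022), 3391–3429.
5. C. Fefferman and R. de la Llave, Relativistic stability of matter I, *Rev. Mat. Iberoam.* 2 (1986), 119–213.
6. G. M. Graf and J. P. Solovej, A correlation estimate with applications to quantum systems with Coulomb interactions, *Rev. Math. Phys.* 6 (1994), 977–997.
7. W. Kirby et al., Observation of improved accuracy over classical sparse ground-state solvers using a quantum computer, arXiv:2603.03496, 2026.
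8. W. Kohn, Nobel Lecture: Electronic structure of matter—wave functions and density functionals, *Rev. Mod. Phys.* 71 (1999), 1253–1266.
9. Y. Li, J. Lu and Z. Wang, Coordinatewise descent methods for leading eigenvalue problem, *SIAM J. Sci. Comput.* 41 (2019), A2681–A2716.
10. Y. Li and Q. Wu, The convergence and error analysis of coordinate descent methods with compression for full configuration interaction, arXiv:2607.24319, 2026.
11. E. H. Lieb, Variational principle for many-fermion systems, *Phys. Rev. Lett.* 46 (1981), 457–459.
12. E. H. Lieb and W. E. Thirring, Bound for the kinetic energy of fermions which proves the stability of matter, *Phys. Rev. Lett.* 35 (1975), 687–689.
13. P.-O. Löwdin, Studies in perturbation theory V, *J. Math. Phys.* 3 (1962), 1171–1184.
14. A. Szabo and N. S. Ostlund, *Modern Quantum Chemistry*, Dover, 1996.
15. J. H. Van Vleck, Nonorthogonality and ferromagnetism, *Phys. Rev.* 49 (1936), 232–240.
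16. Z. Wang, Y. Li and J. Lu, Coordinate descent full configuration interaction, *J. Chem. Theory Comput.* 15 (2019), 3558–3569.
17. H. Zhang and M. Otten, Absorbing many-body correlations into core-optimized orbitals, arXiv:2605.22977, 2026.
18. Y. Zhang, Z. Wang, J. Lu and Y. Li, CDFCI: High-performance parallel software for quantum many-body eigenvalue problems, arXiv:2605.04483, 2026.
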